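# Decentralized Algorithms for Convex Polyhedral Formations Without Leaders, Communication, or a Common Frame: an Almost Global Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that point robots with single-integrator dynamics can form any prescribed convex polyhedron, at a prescribed size, from almost every initial condition. The robots have no common frame, communication, memory, or clock. The control laws inherit every symmetry of the target, so that identical robots form each Platonic and Archimedean solid. The sensing graph is fixed. It consists of the edges of the polyhedron when every face is inscribed in a circle, as for all Johnson solids. Along any other face, second neighbors are also sensed. The limit is a stationary congruent copy of the target, possibly reflected. The law blends a frame-free symmetric cyclic controller with a controller that shrinks the formation while correcting its shape. Both are given in closed form, whereas the scalar gain that blends them is obtained by an inductive existence argument. No bound is given on the transient, during which the formation may become very small.

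## I. Introduction

Teams of robots that surround and inspect an object must arrange themselves in three dimensions (3D), often in a symmetric pattern. Such teams are easiest to build when the robots are interchangeable and each reacts only to a few neighbors.

Singh, Schmerling, and Pavone [1] approach this problem by running the symmetric cyclic controller of [2] on the faces of a polyhedron. They prove convergence to solids with regular faces, subject to a matrix inequality. Their robots must agree on the orientation of every face, and they regulate size through a consensus computation, which the authors ask to remove.

Agreement on orientation is harder to remove [3]. Distance-based gradient laws dispense with it, but their general guarantees are local and require a rigid graph [4]. In the plane, convergence from almost all initial conditions is available through complex Laplacians [5] or auxiliary phase variables [6]. In 3D, such results use relative orientation measurements [7], communication [8], or a leader-follower hierarchy in which each new robot watches three earlier ones [9], [10]. Affine formation control [11] needs at least four neighbors per robot. Identical agents have been studied when they are confined to a sphere [12], or when each sees the whole team [13]. To our knowledge, it was not known whether eight identical memoryless robots with no common frame or communication, sensing along the edges of a cube, can form that cube from almost every initial condition.

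The objective of this paper is to answer this question for all convex polyhedra. Our approach rests on two consequences of convexity. By a theorem of Lovász [14], [15], the vertex coordinates span the slowest decaying modes of a weighted averaging law. Averaging therefore reveals the target, up to an affine map, as the team shrinks, much as linear polygon flows reveal ellipses [16]. Moreover, the total curvature of the target is $4\pi$. We use this to show that a robot may stop averaging when its own neighborhood looks correct, without stalling the team in a wrong shape.

The paper makes four contributions. First, we give a version of the symmetric cyclic controller that needs no agreed normals and stabilizes the target shape locally. Second, we give a shrinking controller under which the shape converges almost globally. Third, we combine them to obtain the main result, Theorem IV.6: almost global convergence to a stationary formation of the prescribed size, by laws with the full symmetry of the target. No genericity is assumed. Finally, for the Platonic solids we show that robots need not even tell their neighbors apart.

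Section II collects the geometric background. Section III states the problem and introduces the two controllers. Section IV combines them and proves the main theorem. Section V gives extensions, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation

The target $\mathcal P\subset\mathbb R^3$ is a convex polyhedron with nonempty interior. Its vertices $p=(p_1,\dots,p_n)$ have their centroid at the origin. We write $i\sim j$ if $p_ip_j$ is an edge, and $Ap=(Ap_1,\dots,Ap_n)$ for a $3\times3$ matrix $A$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and $a^\pm=\max(\pm a,0)$. Congruences and similarities preserve labels and may reverse orientation.

Positive constants $c,C$ may change from line to line. They never depend on the gain schedule of Section IV. Differential inequalities hold for almost every time.

Two facts about Lipschitz flows will be used. The flow maps preserve null sets. Also, almost no trajectory meets a given finite union of submanifolds of codimension at least two, because the flow sweeps out a null set from such a union.

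### B. Rigidity of Convex Polyhedra

**Theorem II.1 (Rigidity [17, Chs. 3 and 10], [18]).**

(a) Combinatorially equivalent convex polyhedra with congruent corresponding faces are congruent.

(b) Suppose that velocities assigned to the vertices of a convex polyhedron preserve, to first order, all distances between vertices of a common face. Then they come from a rigid motion.

We also use Whitney's theorem that the edge graph of a convex polyhedron determines its faces.

### C. The Laplacian of a Convex Polyhedron

For a face $f$, let $p_f^*$ be the vector whose inner product with every point of $f$ is $1$. If the faces $f,f'$ meet in the edge $ij$, set $a_{ij}=|p_f^*-p_{f'}^*|/|p_i\times p_j|$. Let $L$ be the graph Laplacian with these weights.

**Theorem II.2 (Polyhedral Laplacian [14], [15]).** There are numbers $m_i$ such that $\sum_{j\sim i}a_{ij}(p_i-p_j)=m_ip_i$. The matrix $L-\mathrm{diag}(m_i)$ has exactly one negative eigenvalue and a three-dimensional kernel.

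Applying a linear function that is maximized over $\mathcal P$ only at $p_i$ shows that $m_i>0$. Give $\mathbb R^{3n}$ the inner product $\langle x,x'\rangle=\sum_i m_i\,x_i\cdot x_i'$, with norm $\|\cdot\|$, and define

$$y_i(x)=\frac1{m_i}\sum_{j\sim i}a_{ij}(x_i-x_j),\qquad D(x)=\langle x,y(x)\rangle .$$

The map $x\mapsto y(x)$ is self-adjoint, and its kernel consists of the constant configurations. By Theorem II.2 and Sylvester's law of inertia, its eigenspace for the eigenvalue $1$ is $\{Ap\}$, and all remaining eigenvalues are at least some $\lambda>1$.

## III. Frame-Free Controllers

### A. Problem Setup

Consider $n$ robots with dynamics $\dot x_i=u_i$ in $\mathbb R^3$. A *cell* is either a face of $\mathcal P$ that is inscribed in a circle, or a triangle formed by three consecutive vertices of a face that is not. Thus every cell is inscribed in a circle.

Robot $i$ senses the set $\mathcal N_i$ of robots next to it in some cell. Its *view* is $(x_j-x_i)_{j\in\mathcal N_i}$. If all faces are inscribed, then $\mathcal N_i=\{j:j\sim i\}$. This covers all solids with regular faces, all simplicial polyhedra, and all polyhedra inscribed in a sphere.

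**Definition III.1 (Symmetric Frame-Free Law).** A law $u_i=f_i\big((x_j-x_i)_{j\in\mathcal N_i}\big)$ is *frame-free* if each $f_i$ commutes with the action of $O(3)$. It is *symmetric* if, for every permutation $\pi$ induced by a symmetry of $\mathcal P$, the function $f_{\pi(i)}$ is $f_i$ with its arguments renamed by $\pi$.

A frame-free law can be evaluated in arbitrary local frames of either handedness. If $\mathcal P$ is vertex-transitive, a symmetric law gives all robots the same controller.

**Remark III.2 (Limits of the Model).** A frame-free law assigns in-plane velocities to a coplanar team, and it commutes with reflections. An exceptional set of initial conditions and a mirror ambiguity are therefore unavoidable.

Simple laws do not suffice. Suppose that $n>4$ and all vertices have degree three, as in the cube. If $u_i=\sum_{j\sim i}\phi_{ij}(|x_j-x_i|)(x_j-x_i)$ vanishes at $p$, then each $\phi_{ij}$ vanishes at the desired length, because the three edges at $p_i$ are independent. The $3n/2<3n-6$ length constraints then leave a continuum of wrong equilibria through $p$. This excludes pairwise distance-based laws and linear frame-free laws on the edge graph.

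### B. Size and Shape Coordinates

Robot $i$ can compute its *local size* $\rho_i$, the logarithm $\sigma_i=\log\rho_i$, and its *mismatch* $e_i$:

$$\rho_i^2=\frac{\sum_{j\in\mathcal N_i}|x_j-x_i|^2}{\sum_{j\in\mathcal N_i}|p_j-p_i|^2},\qquad e_i=\left|\frac{\Gamma_i(x)}{\rho_i^2}-\Gamma_i(p)\right| .$$

Here $\Gamma_i$ is the Gram matrix of the view. The mismatch is defined for $\rho_i>0$ and is bounded. It vanishes exactly when the view is similar to the desired one. The set where some $e_i$ or $\rho_i$ vanishes has codimension at least five.

The analysis also uses two global quantities. For nonconstant $x$, the *log-size* is $\sigma=\frac12\log(D(x)/D(p))$. Note that $\rho_i\le C\exp\sigma$.

Let $\mathcal Z$ be the orthogonal complement of the infinitesimal translations, rotations, and dilations of $p$. A configuration whose shape is close to that of $p$ is similar to $p+z$ for a unique small $z\in\mathcal Z$. Fix a small $e_*>0$, and define the *shape error* as $e=\min(\|z\|,e_*)$ in this chart and as $e=e_*$ elsewhere. There is a constant $C_0\ge1$ such that

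$$|\sigma_i-\sigma|\le C_0e,\qquad e_i\le C_0e\qquad\text{whenever }e<e_*. \tag{1}$$

The next lemma turns local correctness into global correctness. Its proof adapts the classical covering argument for total curvature [19].

**Lemma III.3 (Rest Configurations).** Let $x$ be nonconstant, and suppose that every robot has $y_i=0$ or $e_i=0$. Then $x$ is similar to $p$.

*Proof.* Let $I=\{i:e_i=0\}$. This set is nonempty, since $y(x)\ne0$. For $i\in I$ define

$$N_i=\{\nu\in S^2:\ \nu\cdot(x_j-x_i)\le0\text{ for all }j\sim i\}.$$

The set $N_i$ is congruent to the set of outer unit normals of $\mathcal P$ at $p_i$. These normal sets have positive areas, whose sum over all $n$ vertices is $4\pi$. Let $N_i'\subset N_i$ be the closed set of $\nu$ for which $i$ maximizes $\nu\cdot x_j$ over all robots.

If a maximizer has $y_i=0$, then all its edge neighbors are maximizers too. By connectivity, every $\nu$ has a maximizer in $I$. The sets $N_i'$, $i\in I$, therefore cover $S^2$. Comparing areas shows that $I$ contains every robot, that $N_i'=N_i$, and that these sets have disjoint interiors.

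Hence the $x_i$ are distinct vertices of their convex hull, and the tangent cone of the hull at $x_i$ is spanned by the vectors $x_j-x_i$, $j\sim i$. Each of these vectors spans an extreme ray, as it does in $\mathcal P$. The hull thus has the edge graph of $\mathcal P$, and so the same face structure. Adjacent views share an edge, so they all have the same similarity ratio. After rescaling, corresponding faces have equal sides and angles, and Theorem II.1(a) applies. ∎

### C. Symmetric Cyclic Controller

Let $j,k$ be the neighbors of $i$ in a cell $q$, and put $a=x_j-x_i$ and $b=x_k-x_i$. Let $\alpha_{ij}^q$ be the angle subtended by the side $p_ip_j$ at any other vertex of $q$. It is well defined because $q$ is inscribed. Set

$$h_i^q=\cot\alpha^q_{ij}\;a+\cot\alpha^q_{ik}\;b-\frac{a\times b}{|a\times b|}\times(a-b),\qquad h_i=\frac1{m_i}\sum_{q\ni i}h_i^q. \tag{2}$$

This expression is symmetric in $j$ and $k$, frame-free, homogeneous of degree one, and smooth when $e_i$ is small. On a regular face, $h_i^q$ is the controller of [1], [2] with look-ahead one, with the agreed normal replaced by a measured one.

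**Lemma III.4 (Local Shape Stability).** One has $h(p)=0$. The Jacobian of $h$ at $p$ is $-H$, where $H$ is self-adjoint and positive semidefinite with kernel $\mathcal Z^\perp$.

The proof is given in the appendix.

### D. Shrinking Controller

Each robot fits a linear map to its edges:

$$A_i(x)=\Big(\sum_{j\sim i}(x_j-x_i)(p_j-p_i)^T\Big)\Big(\sum_{j\sim i}(p_j-p_i)(p_j-p_i)^T\Big)^{-1}.$$

Let $B(A)=A\,(A^TA/|A|^2-I_3/3)$, with $B(0)=0$, and define

$$F_i=-y_i-\varepsilon\,b_i,\qquad b_i=B(A_i)\,p_i. \tag{3}$$

The map $b$ is translation invariant, homogeneous of degree one, and globally Lipschitz. It satisfies $b(Ap)=B(A)p$. In particular, $F(p)=-p$. The first term of (3) selects an affine image of $p$, and the second removes its distortion.

**Lemma III.5 (Shape Convergence).** If $\varepsilon>0$ is small enough, then $e\to0$ along almost every trajectory of $\dot x=F(x)$.

This proof is also given in the appendix.

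## IV. Polyhedral Formations of Prescribed Size

The controller $F$ finds the shape but collapses the team, while $h$ holds the shape but only locally. We blend them as follows. Within certain *windows* of size, robots with nearly correct views stop shrinking. A thin *corridor* around the correct shape then carries the team to the desired size. A team that misses one window keeps shrinking and tries the next.

### A. Polyhedral Formation Control Law

Fix smooth functions $\chi$ and $\psi_0$ with values in $[0,1]$. Let $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Let $\psi_0$ equal $1$ exactly on $[-3,3]$ and vanish outside $[-4,4]$. Put $K=4C_0$.

The constants $e_*,\varepsilon,\delta,\eta,w_0$ are taken sufficiently small, in this order. In particular, $w_0<e_*$ and $Kw_0\le\delta/2$.

**Definition IV.1 (Schedule).** A *schedule of depth $k$* consists of two items.

1. Numbers $\tau_1=-5$ and $\tau_{j+1}\le\tau_j-10$ for $j<k$. They define $\psi(s)=\sum_{j\le k}\psi_0(s-\tau_j)$ and the windows $[\tau_j-3,\tau_j+3]$.
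2. A smooth function $w$ with $0\le w<w_0$ and $|w'|<1/(2C_0)$, which is positive exactly on $(\tau_k,\infty)$ and constant on $[-1,\infty)$.

The control law is

$$u_i=g_iF_i+(1-g_i)h_i, \tag{4}$$

$$g_i=\eta\,w(\sigma_i)\tanh(\sigma_i)\,\chi\Big(\frac{e_i}\delta\Big)+\Big[1-\psi(\sigma_i)\chi\Big(\frac{e_i}\delta\Big)\Big]\Big[1-\chi\Big(\frac{e_i}{Kw(\sigma_i)}\Big)\Big]. \tag{5}$$

The last bracket is read as $1$ where $w=0$, and $u_i=0$ where $\rho_i=0$.

If $e_i\ge\delta$, then $g_i=1$, so $h_i$ is needed only where it is smooth. Inside a window, the product of the brackets equals $1-\chi(e_i/\delta)$, so the vanishing of $w$ at $\tau_k$ causes no singularity. The law is therefore smooth where $\rho_i>0$ and globally Lipschitz. It is symmetric and frame-free, and $|u_i|\le C\rho_i$.

### B. Convergence Within the Corridor

**Lemma IV.2 (Basic Estimates).** Where $e<e_*$, for every real $g_0$,

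$$\dot e\le-ce+C\big(|g_0|\,e+\max_i|g_i-g_0|\big), \tag{6}$$

$$\dot\sigma=-\sum_i\beta_ig_i+O(e^2),\qquad \beta_i\ge c,\qquad\sum_i\beta_i=1+O(e). \tag{7}$$

Moreover, there is $\kappa\in(0,1]$ such that $\Lambda=\sigma+\kappa e$ satisfies

$$\dot\Lambda\le-c\big(e+\max_ig_i^+\big)+C\max_ig_i^- \tag{8}$$

where $e<e_*$, and $\dot\Lambda\le-c$ where $e=e_*$.

*Proof.* Treat the $g_i$ as given numbers in $[-1,2]$, and first let $e<e_*$. By equivariance and homogeneity, we may compute at $x=p+z$. There

$$u_i=-(Hz)_i+O(e^2)+g_i\big(-p_i+O(e)\big).$$

Also $\dot z=\Pi(z)u$, where the linear map $\Pi(z)$ depends smoothly on $z$ and $\Pi(0)$ is the orthogonal projection onto $\mathcal Z$. Since $\Pi(z)p=O(e)$ and $H$ is positive definite on $\mathcal Z$, we obtain (6).

Next, $\dot\sigma=\langle y,u\rangle/D$, with $y=p+O(e)$ and $\langle p,Hz\rangle=0$. This gives (7), with $\beta_i=m_i|p_i|^2/D(p)+O(e)$.

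Add $\kappa$ times (6), with $g_0=0$, to (7). Choose $\kappa$ so that the terms $-\beta_ig_i^+$ dominate the contribution of $g_i^+$ from (6). Then decrease $e_*$ so that $-\kappa ce$ dominates $O(e^2)$. This proves (8).

Now let $e=e_*$, and normalize to $D=1$. These configurations form a compact set modulo translations. The function $\sum_ie_i^2m_i|y_i|^2$ is continuous when terms with $\rho_i=0$ are set to zero. By Lemma III.3, it has a positive minimum on this set. Since the $e_i$ are bounded, it follows for small $\delta$ that

$$\sum_{i:\,e_i\ge\delta}m_i|y_i|^2\ge c,$$

with $c$ independent of $\delta$. The robots in this sum have $g_i=1$. The others have $g_i\ge-w_0$, and their $h_i$ tend to zero uniformly as $\delta\to0$. Hence $\dot\sigma\le-c/2$ for small $\varepsilon,\delta,w_0$. Finally, $\dot e=0$ at almost every time at which $e=e_*$. ∎

Define the corridor $\mathcal T=\{e<w(\sigma)\}$ and its upper part $\mathcal T_0=\mathcal T\cap\{\sigma>-1\}$.

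**Lemma IV.3 (Flow-invariance).** Both $\mathcal T$ and $\mathcal T_0$ are forward invariant. Every trajectory in $\mathcal T$ converges exponentially to a configuration congruent to $p$, and the set of these configurations is locally exponentially stable. Outside $\mathcal T$,

$$\dot\Lambda\le-c\big(e+\max_ig_i^+\big), \tag{9}$$

and $g_i\ge-2\eta e$.

*Proof.* In $\mathcal T$, inequality (1) and the bound on $w'$ give $w(\sigma_i)\ge w(\sigma)/2$. Hence $e_i\le Kw(\sigma_i)/2$, and (5) reduces to

$$g_i=\eta\,w(\sigma_i)\tanh\sigma_i .$$

Take $g_0=\eta w(\sigma)\tanh\sigma$ in (6). Since $|g_i-g_0|\le C\eta e$, we get $\dot e\le-ce$. By (7), $|\dot\sigma|\le C(\eta+w_0)w(\sigma)$. Thus $e/w(\sigma)$ is nonincreasing.

If $\sigma\le-1$, then (7) also gives $\dot\sigma\ge c\eta w(\sigma)-Cw(\sigma)^2>0$. Both sets are therefore invariant, and $w(\sigma)$ stays bounded away from zero along each trajectory in $\mathcal T$. The equation

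$$\dot\sigma=-\eta\,w(\sigma)\tanh\sigma+O(e)$$

now shows that $\sigma\to0$ exponentially. It also gives local exponential stability. Near the target $|u|\le C(e+|\sigma|)$, so the positions converge.

Outside $\mathcal T$ we have $w(\sigma)\le e$. Then $g_i^-\le\eta w(\sigma_i)\le2\eta e$, by (1) if $e<e_*$ and by $w_0<e_*$ otherwise. For small $\eta$, Lemma IV.2 yields (9). ∎

### C. Convergence Outside the Corridor

The next lemma shows that a window captures an accurate formation, however thin the corridor is.

**Lemma IV.4 (Capture).** Consider a schedule of depth $k$. Let $\tau\in(\tau_j-3,\tau_j+3]$ for some $j\le k$, and assume $\tau>\tau_k$. Put $d=\min(\tau-\tau_j+3,\ \tau-\tau_k,\ 1)$. There is $\zeta>0$, depending on the schedule and on $\tau$ only through $d$, such that every trajectory starting with $|\sigma-\tau|+e<\zeta$ enters $\mathcal T$.

*Proof.* Suppose that the trajectory never enters $\mathcal T$. By (9), $\sigma\le\Lambda\le\tau+\zeta$ for all time.

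Consider the initial time interval on which $\sigma\ge\tau-d/2$ and $e\le2\zeta$. For small $\zeta$, inequality (1) gives $e_i\le\delta/2$ and

$$\tau_j-3\le\sigma_i\le\tau_j+3+C\zeta .$$

Since $\psi_0'(3)=0$, it follows that $-2\eta e\le g_i\le1-\psi(\sigma_i)\le C\zeta^2$. By (6) with $g_0=0$, we have $\dot e\le-ce+C\zeta^2$. Hence $e\le\zeta$ throughout the interval.

Whenever $\sigma\le\tau-C_0\zeta$, all the $\sigma_i$ lie in the window, so $g_i\le0$. Then $\dot e\le-ce$ and $\dot\sigma\ge-Ce^2$. Thus $\sigma$ never falls more than $C\zeta^2$ below $\tau-C_0\zeta$. For small $\zeta$, the time interval is therefore infinite.

Consequently $\sigma$ remains in a compact subset of $(\tau_k,\infty)$, where $e\ge w(\sigma)$ is bounded away from zero. By (9), $\Lambda\to-\infty$, which is a contradiction. ∎

**Lemma IV.5 (Possible Limits).** Under a schedule of depth $k$, almost every trajectory does one of the following:

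(i) it enters $\mathcal T$;

(ii) it has $e\to0$ and $\sigma\to\tau$ for some $\tau\in(\tau_k-3,\tau_k]$;

(iii) it has $e\to0$ and $\sigma\to-\infty$.

*Proof.* Consider a trajectory that avoids $\mathcal T$, so that $\Lambda$ is nonincreasing.

If $\Lambda\to-\infty$, then every $\rho_i\to0$. From some integer time onward, the trajectory solves $\dot x=F(x)$. Flow maps preserve null sets, so Lemma III.5 gives (iii) outside a null set.

Otherwise $\Lambda$ has a finite limit $\tau$, and $e+\max_ig_i^+$ is integrable by (9). Since $e$ is Lipschitz in time, $e\to0$ and $\sigma\to\tau$. From $e\ge w(\sigma)$ we get $\tau\le\tau_k$. Then $g_i\to1-\psi(\tau)$, and integrability forces $\psi(\tau)=1$. This gives (ii), unless $\tau=\tau_k-3$.

In that case, eventually $g_i=1-\psi(\sigma_i)$. Apply (6) with $g_0=1-\psi(\sigma)$. Since $\psi'(\tau)=0$, the error $e$ decays exponentially. The inequality $\Lambda\ge\tau$ gives $\sigma_i\ge\tau-Ce$, so $0\le g_i\le Ce$ and $|\dot\sigma|\le Ce$. Hence $(\sigma,z)\to(\tau,0)$ exponentially.

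By equivariance, $(\sigma,z)$ obeys a smooth autonomous equation. Its equilibrium $(\tau,0)$ has a zero eigenvalue, because $\dot\sigma=\psi(\sigma)-1$ nearby on the invariant axis $z=0$. By the stable manifold theorem, trajectories that approach this equilibrium exponentially eventually lie in a submanifold of positive codimension. Their initial conditions form a null set. ∎

### D. Almost Global Convergence

We can now prove the main result.

**Theorem IV.6 (Polyhedron Convergence).** Let $\mathcal P$ be any convex polyhedron, with the dynamics and sensing sets of Section III-A. There is a symmetric frame-free law with the following properties.

1. Each $f_i$ is continuous, and is smooth except where robot $i$ coincides with all the robots it senses.
2. The set of configurations congruent to $p$ consists of equilibria and is locally exponentially stable.
3. For Lebesgue-almost every initial condition, the solution is unique, exists for all $t\ge0$, and converges to a configuration congruent to $p$.

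*Proof.* Let $\mathbb P$ be the standard Gaussian measure on initial conditions. For a given law, let $\mathcal B(T,r)$ be the set of initial conditions for which all $\rho_i>r$ on $[0,T]$ and $x(T)\in\mathcal T_0$.

We construct schedules of depth $k=1,2,\dots$ and numbers $T_k,r_k>0$, such that the schedule of depth $k$ satisfies

$$\mathbb P\big(\mathcal B(T_j,r_j)\big)>1-1/j,\qquad j=1,\dots,k. \tag{10}$$

Passing from depth $k$ to $k+1$ will change $\psi$ and $w$ only below $\tau_k+1$. In particular, $\mathcal T_0$ and the law on it never change.

*Base case.* Any schedule of depth one will do, because $\mathcal T_0$ is open and nonempty.

*Adding a window.* Given the schedule of depth $k$, add a window centered at $\tau_{k+1}\le\tau_k-10$, and leave $w$ unchanged. Call the resulting Lipschitz law the *intermediate law*. Let $\mathcal O$ be the union of $\mathcal T_0$ and all the neighborhoods that Lemma IV.4 provides at depth $k+1$. This open set depends on $\tau_{k+1}$, but not on how $w$ is later extended.

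We claim that almost every initial condition reaches $\mathcal O$ under the intermediate law, provided that $\tau_{k+1}$ is sufficiently negative (depending on the initial condition). Consider its trajectory at depth $k$. We may assume that no $\rho_i$ ever vanishes and that Lemma IV.5 applies.

In cases (i) and (ii), the local sizes are bounded below, so a sufficiently low window has no effect. In case (i) the trajectory reaches $\mathcal T_0$. In case (ii) it reaches the capture neighborhood of its limiting log-size.

In case (iii), eventually $|\sigma_i-\sigma|<1$. A sufficiently low window thus has no effect until $\sigma$ first equals $\tau_{k+1}+5$. The shape error at that moment tends to zero as $\tau_{k+1}\to-\infty$. Near the new window $w=0$, so the equation for $(\sigma-\tau_{k+1},z)$ does not depend on $\tau_{k+1}$. Its solution from $(5,0)$ stays on the axis $z=0$ and tends to $(3,0)$. By continuous dependence, our trajectory reaches the capture neighborhood of $\tau_{k+1}+3$, for which $d=1$. This proves the claim.

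By Fatou's lemma, we can fix $\tau_{k+1}$ so that the intermediate law reaches $\mathcal O$ with probability greater than $1-1/(k+1)$. We also require $\tau_{k+1}+4<\log r_j$ for all $j\le k$, which preserves (10).

*Extending the corridor.* Choose a smooth $\varphi\ge0$ that is positive exactly on $(\tau_{k+1},\tau_k+1)$. For small $\theta>0$, replacing $w$ by $w+\theta\varphi$ gives a schedule of depth $k+1$.

Almost every trajectory of the intermediate law has all $\rho_i>0$ and $e_i>0$ at all times, by the codimension bound of Section III-B. Near any compact piece of such a trajectory, the new law converges uniformly to the intermediate law as $\theta\to0$. The corresponding solutions therefore converge on bounded time intervals.

Reaching $\mathcal O$ and belonging to $\mathcal B(T_j,r_j)$ are open conditions on finite pieces of a trajectory. By Fatou's lemma, a sufficiently small $\theta$ preserves (10) and keeps the probability of reaching $\mathcal O$ above $1-1/(k+1)$. By Lemmas IV.3 and IV.4, every trajectory that reaches $\mathcal O$ now enters $\mathcal T_0$ and stays there. Almost none of them meets $\{\rho_i=0\}$. Taking $T_{k+1}$ large and $r_{k+1}$ small completes the induction.

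*The limit law.* On each half-line $[s,\infty)$, the functions $\psi$ and $w$ change only finitely often. Their limits define a symmetric frame-free law through (4) and (5). It is smooth where $\rho_i>0$, and it is continuous because $|u_i|\le C\rho_i$. Property 2 follows from Lemma IV.3.

Fix $j$. On the set where all $\rho_i>r_j$, the limit law agrees with the law of depth $k$ for all large $k$. It therefore satisfies (10) for every $j$. Solutions from $\mathcal B(T_j,r_j)$ stay where the vector field is smooth, enter $\mathcal T_0$, and converge. The union of these sets has Gaussian measure one, so its complement is Lebesgue null. ∎

**Remark IV.7 (Information Requirements).** For the Johnson solids treated in [1], Theorem IV.6 needs only relative positions along the edges. It needs no agreed orientation, no consensus on size, and no matrix inequality. It does use every face of the solid, whereas [1] uses a tree of faces.

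## V. Extensions

### A. Indistinguishable Neighbors

In general, a robot must know which neighbor plays which role, up to the symmetries fixing its vertex. For the Platonic solids this is unnecessary.

**Corollary V.1 (Platonic Solids).** If $\mathcal P$ is a Platonic solid, then Theorem IV.6 holds with all robots applying one function to the unordered list of their neighbors' relative positions.

*Proof.* The weights $a_{ij}$ are all equal, so $y_i$ is a fixed positive multiple of $x_i-\bar x_i$, where $\bar x_i$ is the mean position of the neighbors. The neighbors of $p_i$ form a regular polygon, so for some $\alpha>0$,

$$\sum_{j\sim i}(p_j-\bar p_i)(p_j-\bar p_i)^T=\alpha\Big(I_3-\frac{p_ip_i^T}{|p_i|^2}\Big).$$

Replace $b_i$ in (3) by $(S_i/\operatorname{tr}S_i-I_3/3)\,y_i$, where

$$S_i=\frac{y_iy_i^T}{|p_i|^2}+\frac1\alpha\sum_{j\sim i}(x_j-\bar x_i)(x_j-\bar x_i)^T .$$

The trace of $S_i$ is a positive definite quadratic form in the view, and $S_i(Ap)=AA^T$. The new $b$ thus has the properties listed after (3), which are all that Lemma III.5 uses.

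Next, minimize $e_i$ over all labelings of the neighbors, and evaluate $h_i$ with a minimizing labeling. For small mismatch, this labeling is unique up to symmetries of the vertex. Hence $h_i$ is well defined and smooth, and both $e_i$ and $h_i$ are unchanged near the target shape.

Lemma III.3 still holds, because its covering argument ignores labels and all edges and face angles of $\mathcal P$ are equal. Section IV now applies without change. ∎

### B. Collisions and Finite Schedules

**Corollary V.2 (Point Collisions).** Under the law of Theorem IV.6, for almost every initial condition, no two robots ever occupy the same point.

*Proof.* For each $j$, the trajectories from $\mathcal B(T_j,r_j)$ are trajectories of a single Lipschitz law of finite depth. Each collision set has codimension three. ∎

**Remark V.3 (Finite Schedules).** Stopping the construction at depth $k$ gives a globally Lipschitz law that succeeds with probability greater than $1-1/k$. For this statement, the Gaussian may be replaced by any absolutely continuous distribution of initial conditions.

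## VI. Conclusions

We have shown that point robots can form any convex polyhedron of prescribed size, from almost every initial condition, using static frame-free feedback that respects all symmetries of the target. Sensing along edges suffices when the faces are inscribed in circles, and second neighbors suffice along the remaining faces. Convexity enters three times: a spectral gap selects the shape, total curvature excludes wrong rest states, and rigidity stabilizes the result.

Three questions remain. First, we do not know whether a schedule with finitely many windows can give almost global convergence, or how long the transient must be. Second, the corridor may be very thin at small sizes, so global robustness to measurement noise needs a different argument. Third, the transient may shrink the team substantially, which leaves collision avoidance for robots of positive radius open in this model.

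## Appendix: Proofs for Section III

*Proof of Lemma III.4.* Identify the plane of each face with $\mathbb C$, and orient its cells counterclockwise. For complex values $v$ at the vertices of a cell $q$, define

$$E_q(v)=\sum_{\text{sides }ij}\cot\alpha^q_{ij}\,|v_i-v_j|^2-4\,\mathrm{Area}(v),$$

where the area is signed.

If $q$ is a triangle, interpolate $v$ by $\xi\mapsto\gamma_0+\gamma_1\xi+\gamma_2\bar\xi$. By the cotangent formula [20], the sum equals $4(|\gamma_1|^2+|\gamma_2|^2)\mathrm{Area}(q)$. The signed area equals $(|\gamma_1|^2-|\gamma_2|^2)\mathrm{Area}(q)$. Hence

$$E_q=8|\gamma_2|^2\,\mathrm{Area}(q).$$

For a general cell, add these identities over a triangulation. The two angles opposite a diagonal sum to $\pi$, so their cotangents cancel and the total is $E_q$. Therefore $E_q\ge0$, with equality exactly when $v$ is complex-affine on $q$.

For configurations near $p$ in the plane of $q$, differentiation gives $h_i^q=-\frac12\nabla_iE_q$. In particular, $h_i^q(p)=0$. A perturbation of $a$ and $b$ normal to that plane is an infinitesimal rotation of the pair. By equivariance, it leaves $h_i^q=0$ unchanged to first order. It follows that $H$ is self-adjoint and

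$$\langle v,Hv\rangle=\sum_qE_q(\Pi_qv),$$

where $\Pi_q$ is the orthogonal projection onto the direction plane of $q$.

Every infinitesimal similarity annihilates this form. Conversely, suppose that the form vanishes at $v$. Consecutive triangular cells of a face share two vertices, so the projection of $v$ is complex-affine on each whole face. All distances within a face then stretch at one relative rate. Adjacent faces share an edge, so the rate is the same for all faces. After a dilation is subtracted, Theorem II.1(b) shows that $v$ is a rigid motion. ∎

*Proof of Lemma III.5.* Modulo translations, write $x=Ap+v$, where $v$ lies in the sum of the eigenspaces with eigenvalue at least $\lambda$. Since $b(x)=B(A)p+O(\|v\|)$,

$$\dot A=-A-\varepsilon B(A)+O(\varepsilon\|v\|),\qquad\frac{d}{dt}\|v\|\le-(\lambda-C\varepsilon)\|v\|. \tag{11}$$

The singular values $s_1\ge s_2\ge s_3$ of $A$ therefore satisfy

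$$\dot s_l=-s_l-\varepsilon s_l\Big(\frac{s_l^2}{|A|^2}-\frac13\Big)+O(\varepsilon\|v\|).$$

Suppose that $s_3>\|v\|$ at some time. Since $\dot s_3\ge-s_3-C\varepsilon\|v\|$, the ratio $\|v\|/s_3$ then decays exponentially, provided that $\varepsilon$ is small. Moreover,

$$\frac d{dt}\log\frac{s_1}{s_3}\le-\frac\varepsilon3\Big(1-\frac{s_3^2}{s_1^2}\Big)+C\varepsilon\frac{\|v\|}{s_3}.$$

Hence $s_1/s_3\to1$, and so $e\to0$.

It remains to show that the initial conditions with $s_3\le\|v\|$ for all time form a null set. Fix $v(0)$, and let $\mathcal E$ be the set of such $A(0)$ in a fixed ball of $\mathbb R^9$.

The difference $(\Delta A,\Delta v)$ of two solutions obeys the linear part of the dynamics, up to an error of at most $C\varepsilon(|\Delta A|+\|\Delta v\|)$. Because $\lambda>1$, the cone $\|\Delta v\|\le|\Delta A|$ is forward invariant for small $\varepsilon$. Solutions with the same $v(0)$ start in this cone, and so

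$$|\Delta A(t)|\ge\exp\big(-(1+C\varepsilon)t\big)\,|\Delta A(0)|. \tag{12}$$

By (11), the image of $\mathcal E$ at time $t$ lies in $\{|A|\le R,\ s_3\le r\}$, where

$$R=O\big(\exp(-(1-C\varepsilon)t)\big),\qquad r=O\big(\exp(-(\lambda-C\varepsilon)t)\big).$$

Integration in singular value coordinates shows that this set has volume at most $CR^8r$. By (12), the map from the image back to $\mathcal E$ has Lipschitz constant at most $\exp((1+C\varepsilon)t)$. Therefore

$$\mathrm{vol}(\mathcal E)=O\big(\exp((1-\lambda+C\varepsilon)t)\big).$$

For small $\varepsilon$, the right side tends to zero as $t\to\infty$. Thus $\mathcal E$ is null, and Fubini's theorem completes the proof. ∎
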